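# Which Transformations Can Be Standardized Away in Exact Permutation Recovery?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two noisy copies of $n$ feature vectors in $\mathbb R^d$ are to be matched after one copy has been distorted by an unknown element of a group $G$. We ask which groups leave the separation needed for exact recovery unchanged, up to a constant factor.

We answer this for every connected matrix group combined with translations. As the error probability $\delta$ tends to zero, the required separation is infinite, or polynomial in $1/\delta$, or of exact order $(\log 1/\delta)^{m-1/2}$. Here $m$ is the size of the largest nilpotent Jordan block in the Lie algebra. The groups that cost nothing are exactly the subgroups of products of one-parameter dilation groups.

We also show that an arbitrary increasing distortion of each coordinate costs nothing. With equal noise magnitudes, quantile normalization followed by linear assignment attains the optimal rate $(d\log n)^{1/4}\vee\sqrt{\log n}$. Adding any further diffeomorphism to this group destroys the property. For coordinatewise affine maps, we attain the same rate with arbitrary noise magnitudes, under a mild condition on $n$.

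## 1 Introduction

Datasets from different instruments are usually centered, rescaled, whitened or quantile-normalized before they are matched. Each operation removes a group of transformations, and with it some information about the matching. Galstyan, Karagulyan and Minasyan (2026) showed that removing the maps $x\mapsto\tau x+\beta$, $\tau>0$, preserves the minimax rate under mild heteroscedasticity. We ask which other groups have this property.

Let $G$ be a group of homeomorphisms of $\mathbb R^d$. We observe $X=(X_i)_{i\in[n]}$ and $X^\#=(X^\#_i)_{i\in[n]}$, where
$$X_i=\theta_i+\sigma_i\xi_i,\qquad g^*\big(X^\#_{\pi^*(i)}\big)=Y_i:=\theta_i+\sigma_i\xi_i' .\tag{1}$$
The vectors $\xi_i,\xi_i'$ are independent and standard Gaussian. The features $\theta_i$, the magnitudes $\sigma_i>0$, the map $g^*\in G$ and the permutation $\pi^*$ are unknown. For the scalar affine group, (1) is the model of Galstyan et al. (2026). Put
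$$\kappa=\min_{i\ne j}\frac{\|\theta_i-\theta_j\|}{(\sigma_i^2+\sigma_j^2)^{1/2}},\qquad \rho_\sigma=\frac{\sigma_{\max}^2}{\sigma_{\min}^2}.$$

**Definition 1.** The minimax separation $\kappa^*_G(n,\delta,\rho)$ is the infimum of all $K$ for which some estimator equals $\pi^*$ with probability at least $1-\delta$ whenever $\kappa\ge K$, $\rho_\sigma\le\rho$ and $g^*\in G$.

Throughout, $n\ge2$, $0<\delta\le1/10$, $\rho\in[1,\infty]$, and
$$L=\log(n/\delta),\qquad r=(dL)^{1/4}\vee\sqrt L .$$

**Known transformation.** For the trivial group, $\kappa^*\asymp r$ (Collier and Dalalyan, 2016; see also Proposition 1). In fixed dimension this is of order $\sqrt L$. We therefore call $G$ *costless* if $\kappa^*_G(n,\delta,\infty)\le C_G\sqrt L$ for all $n$ and $\delta$.

**Estimation procedures.** We use two standardizations of $X^\#$, applied to each coordinate separately. Both are followed by the Least Sum of Squares (LSS) assignment $\arg\min_\pi\sum_i\|X_i-\widetilde X^\#_{\pi(i)}\|^2$, at a total cost of $O(n^2d+n^3)$ operations.

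- The estimator $\hat\pi^{\rm QN}$ uses quantile normalization. It replaces the $j$-th smallest entry of each column of $X^\#$ by the $j$-th smallest entry of the same column of $X$.
- The estimator $\hat\pi^{\rm GM}$ rescales each column of $X^\#$ so that the geometric mean of its pairwise distances equals that of the same column of $X$.

Our contributions are as follows.

**1.** Theorem 1 classifies connected matrix groups by their minimax separation. A group is costless if and only if its Lie algebra has no nonzero purely imaginary eigenvalue and no nilpotent Jordan block of size two or more.

**2.** Theorem 2 shows that, with equal noise magnitudes, the coordinatewise ranks of $X^\#$ suffice to attain the rate $r$, with an absolute constant. Theorem 3 attains $r$ with $d$ unknown scaling factors and no restriction on $\rho_\sigma$.

**Notation.** For a cloud $y\in(\mathbb R^d)^n$, write $y_\pi=(y_{\pi(i)})_i$, $g(y)=(g(y_i))_i$ and $\|y\|_J^2=\sum_{i\in J}\|y_i\|^2$. We omit $J$ when $J=[n]$. The $k$-th column of $y$ is $y^k\in\mathbb R^n$. Matrix norms are operator norms. Positive constants $c,C$ may change from line to line.

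## 2 Related Work

The closest result is Theorem 2 of Galstyan et al. (2026). For the scalar affine group and $n\ge d$, it gives exact recovery when the separation of the centered data is of order $r+\sqrt{\rho_\sigma\log(1/\delta)}$.

Slawski and Sen (2024) use cyclical monotonicity to recover a permutation from a noiseless design and its noisy image under the gradient of a $\lambda$-strongly convex function. They require separation $\lambda^{-1}\sigma\sqrt{6\log n}$. Our analysis of ranks also uses cyclical monotonicity, applied to expected costs. The model differs: both of our samples are noisy, the map acts on the noise too, and no bound on its slopes is assumed.

Unknown rotations are the subject of Procrustes matching (Grave et al., 2019; Niu et al., 2026), where symmetric clouds are a familiar obstruction (Dym and Lipman, 2017). For i.i.d. Gaussian features, Wang and Hu (2026) show that arbitrary invertible affine maps leave the threshold for almost exact recovery unchanged when $d=o(\sqrt{n\log n})$. Our guarantees hold for every separated configuration, and the answer then depends on the algebraic structure of the group.

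Several of our tools are classical. Quantile normalization is standard in genomics (Bolstad et al., 2003). Estimation through pairwise tests goes back to Le Cam (1973) and Birgé (1983). The resolvent bound in Lemma 2 has the form of Ritt's (1953) condition. The geometric mean of pairwise distances is the quantity behind Fekete's transfinite diameter.

## 3 Main theoretical results

### 3.1 Classification of connected matrix groups

Let $\mathfrak h$ be a Lie algebra of real $d\times d$ matrices, and let $H$ be the group generated by $\{e^B:B\in\mathfrak h\}$. Set
$$G=\{x\mapsto Mx+\beta:\ M\in H,\ \beta\in\mathbb R^d\}.$$
Let $m\ge1$ be the largest size of a Jordan block with eigenvalue zero among the matrices of $\mathfrak h$.

**Theorem 1 (Classification).** *The following statements hold for every $\rho\in[1,\infty]$. The constants $c,C$ depend only on $\mathfrak h$, and $c_n,C_n$ only on $\mathfrak h$ and $n$.*

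*(a) If some $B\in\mathfrak h$ has a nonzero purely imaginary eigenvalue, then $\kappa^*_G=\infty$ whenever $\delta<\frac14e^{-C/n}$.*

*(b) Otherwise, if $\mathfrak h$ contains a nonzero nilpotent matrix, then for $n\ge d+2$,*
$$c_n\,\delta^{-1/(2nd^2)}\le\kappa^*_G\le C_n\big(\sqrt{\rho L}/\delta\big)^{d}.$$

*(c) In all remaining cases, for $n\ge3$,*
$$c\,n^{1-m}L^{m-1/2}\le\kappa^*_G\le C\,n^{m-1}L^{m-1/2}.$$
*The upper bound also holds for $n=2$.*

*(d) In every case, $\kappa_G^*\ge c\,n^{(m-3)/2}$.*

Thus, for fixed $n\ge d+2$ and $\delta\to0$, no connected matrix group has a rate strictly between $L^{1/2}$ and $L^{3/2}$.

**Corollary 1.** *The following are equivalent.*

1. *$G$ is costless.*
2. *No matrix of $\mathfrak h$ has a nonzero purely imaginary eigenvalue, and $m=1$.*
3. *In some basis of $\mathbb R^d$, we have $H\subset\{\operatorname{diag}(e^{t_1A_1},\dots,e^{t_pA_p}):t\in\mathbb R^p\}$, where all eigenvalues of each $A_j$ have real part $1$.*

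Every case of Theorem 1 occurs. Below, $O_t$ is the planar rotation by angle $t$ and $N_m$ is the nilpotent Jordan block of size $m$. Rates are for fixed $n\ge d+2$ and $\rho<\infty$, as $\delta\to0$.

| $H$ | $\kappa^*_G$ |
|---|---|
| positive scalar or positive diagonal matrices | $\asymp L^{1/2}$ |
| spirals $\{e^tO_t\}$, or $\{e^te^{tN_2}\}$ | $\asymp L^{1/2}$ |
| $\{\operatorname{diag}(e^t,e^{tN_m})\}$ | $\asymp L^{m-1/2}$ |
| shears $\{e^{tN_2}\}$, or lower triangular matrices with positive diagonal ($d\ge2$) | $\delta^{-\Theta(1)}$ |
| rotations $\{O_t\}$ | $\infty$ |

### 3.2 Exact permutation recovery under coordinatewise transformations

The constants in Theorem 1 depend on the dimension. For coordinatewise groups we can track this dependence and also drop linearity. Let $\mathcal M$ be the group of maps $x\mapsto(g_1(x_1),\dots,g_d(x_d))$, where each $g_k$ is an increasing homeomorphism of $\mathbb R$. In this subsection $C$ is an absolute constant.

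**Theorem 2 (Recovery from ranks).**

*(i) If $g^*\in\mathcal M$, all $\sigma_i$ are equal and $\kappa\ge Cr$, then $\mathbf P(\hat\pi^{\rm QN}=\pi^*)\ge1-\delta$.*

*(ii) For arbitrary noise magnitudes, $\kappa^*_{\mathcal M}(n,\delta,\infty)\le C(\sqrt d+\sqrt L)$. In particular, $\mathcal M$ is costless.*

*(iii) If $G$ contains $\mathcal M$ and a $C^1$ diffeomorphism outside $\mathcal M$, then $\kappa_G^*(2,\delta,1)=\infty$ for all small $\delta$.*

**Theorem 3 (Coordinatewise scaling).** *Let $g^*(x)=Dx+\beta$, with $D$ diagonal and positive. Suppose that $n\ge d^{1/4}\vee C\log(d/\delta)$ and $\kappa\ge Cr$. Then, for arbitrary noise magnitudes, $\mathbf P(\hat\pi^{\rm GM}=\pi^*)\ge1-\delta$.*

The separation of the centered data used by Galstyan et al. (2026) is at most $\kappa\sqrt{n/(n-2)}$. In its range of $n$, Theorem 3 therefore removes their term in $\sqrt{\rho_\sigma}$ while allowing $d$ scaling factors instead of one.

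**Lower bounds.** Theorems 2(i) and 3 are optimal up to absolute constants, and so is Theorem 2(ii) when $d\lesssim L$. This follows from the lower bound of Collier and Dalalyan (2016), which we need in a form that tracks $\delta$.

**Proposition 1.** *For every $G$, we have $\kappa^*_G(n,\delta,1)\ge r/4$.*

**Standardization cost.** Suppose a procedure sees $X^\#$ only through a $G$-invariant standardization. Its error does not depend on $g^*$, so our lower bounds apply to it even when no distortion is present. For example, Cholesky whitening is invariant under lower triangular maps with positive diagonal, for which $m=d$. By Theorem 1(d), any matching method applied after it needs separation at least of order $n^{(d-3)/2}$ in the worst case, already at $\delta=1/10$.

## 4 Motivation and Discussion

**Coercive maps.** Recovery is possible when no transformation can come close to undoing a relabeling. Call $g$ *$\Gamma$-coercive* if, for every cloud $y$ of size $n$ and every $\pi$,
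$$\|y_\pi-y\|_J\le\Gamma\,\|g(y_\pi)-y\|_J,\qquad J=\{i:\pi(i)\ne i\}.\tag{2}$$
For an affine map with linear part $M$, Fourier analysis along the cycles of $\pi$ reduces (2) to a bound on $|z-1|\,\|(zM-I)^{-1}\|$ at roots of unity. This quantity is bounded along dilations, grows polynomially along shears, and has poles along rotations.

**Pairwise comparisons.** A global residual can be dominated by a few very noisy points. We therefore compare two permutations only where they disagree. Given a possibly data-dependent set $S\subset G$, put
$$\mathcal D_J(\pi)=\inf_{g\in S}\|X-g(X^\#_\pi)\|_J .$$
Say that $\pi$ *beats* $\pi'$ if $\mathcal D_J(\pi)<\mathcal D_J(\pi')$ for $J=\{i:\pi(i)\ne\pi'(i)\}$. Let $\hat\pi_S$ be the permutation that beats all others, or the identity if there is none.

**Origin of the half-integer exponents.** In case (c), every large element of $H$ expands or contracts some direction, and the spread of the data in that direction reveals this. A wrong parameter of size $t$ goes unnoticed with probability about $e^{-Ct}$. A noise vector of size $a$ has probability about $e^{-Ca^2}$. A Jordan block of size $m$ turns the two into a displacement of size $at^{m-1}$. Taking $t\asymp a^2\asymp L$ gives $L^{m-1/2}$. Appendix A makes this heuristic rigorous.

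## 5 Conclusion

Among connected matrix groups, exactly the subgroups of products of dilation groups can be removed at no cost in rate. Beyond linear maps, the full coordinatewise increasing group is costless, and no diffeomorphism can be added to it.

Some quantitative questions remain. We have not determined the exponent of $1/\delta$ in Theorem 1(b), or the exact dependence on $n$ when $m\ge2$. For ranks with unequal noise magnitudes and $d\gg L$, the rate lies between $(dL)^{1/4}$ and $\sqrt d$. Finally, the estimators behind Theorems 1 and 2(ii) search over all permutations, whereas those of Theorems 2(i) and 3 run in polynomial time.

# Supplementary Material

## A Postponed proofs from Section 3

In all upper bounds we may assume, by equivariance, that $\pi^*$ and $g^*$ are identity maps, so that $X^\#=Y$. Put
$$R=\sqrt d+\sqrt{2\log(4n/\delta)},\qquad \Omega=\{\|\xi_i\|\vee\|\xi_i'\|\le R\ \text{ for all } i\}.$$
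Gaussian concentration gives $\mathbf P(\Omega)\ge1-\delta/2$. We also use that, for $Z\sim\mathcal N(\mu,1)$ and $u>0$,
$$\mathbf P\big(|Z|\le u(1+|\mu|)\big)\le Cu.\tag{3}$$
Indeed, we may assume $u\le1/4$, and the density of $Z$ on $\{|x|\le(1+|\mu|)/4\}$ is at most $C/(1+|\mu|)$.

The following lemmas are proved in Appendix B.

**Lemma 1.** *Let $\Gamma\ge1$ and $\kappa\ge5\Gamma R$. On $\Omega$, if $S$ contains the identity and all its elements are $\Gamma$-coercive, then $\hat\pi_S=\mathrm{id}$.*

**Lemma 2.** *(i) Every $g\in\mathcal M$ is $2$-coercive.*

*(ii) The map $x\mapsto Mx+\beta$ is $\Gamma$-coercive if $|z-1|\,\|(zM-I)^{-1}\|\le\Gamma$ for every root of unity $z\ne1$ of order at most $n$.*

*(iii) Let $A$ be a complex matrix that is zero or has all its eigenvalues on the line $\operatorname{Re}=1$. Then $|z-1|\,\|(ze^{sA}-I)^{-1}\|\le C_A$ for all real $s$ and all $z\ne1$ with $|z|=1$.*

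The roots of unity in (ii) satisfy $|z-1|\ge4/n$. For probability measures, write $\operatorname{ov}(P,Q)=\int dP\wedge dQ$. The overlap of two product measures is at least the product of the overlaps of their factors.

**Lemma 3.** *Fix $\theta$, $h\in G$ and $\pi\ne\mathrm{id}$, and let all $\sigma_i=1$. Under $(g^*,\pi^*)=(\mathrm{id},\mathrm{id})$ or under $(h^{-1},\pi)$, any given estimator errs with probability at least*
$$p=\tfrac12\operatorname{ov}\Big(\bigotimes_i\operatorname{Law}(h(Y_i)),\ \bigotimes_i\mathcal N(\theta_{\pi(i)},I)\Big).$$
*If $h=e^{tB}$, $\varepsilon=\|h(\theta)-\theta_\pi\|$ and $\Lambda=\|h\|\vee\|h^{-1}\|$, then*
$$p\ge\tfrac14\exp(-C_Bnt^2-\varepsilon^2/2)\quad\text{for }|t|\le4,\tag{4}$$
$$p\ge\tfrac12(c_d\Lambda^{-2d})^n\exp(-\varepsilon^2)\quad\text{for all }t.\tag{5}$$

**Lemma 4.** *Suppose no matrix of $\mathfrak h$ has a nonzero purely imaginary eigenvalue. Then $\mathfrak h$ is upper triangular in some basis of $\mathbb C^d$. Each diagonal entry $\chi:\mathfrak h\to\mathbb C$ satisfies $\chi=(1+\mathrm i\omega_\chi)\operatorname{Re}\chi$ for some real $\omega_\chi$.*

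**Lemma 5.** *Let $x,y\sim\mathcal N(\mu,I_n)$ be independent. Let $\tilde y_i$ be the order statistic of $x$ whose rank equals the rank of $y_i$ in $y$. There is an absolute $c>0$ such that, for all $i$, all $t>0$ and all $\pi$,*
$$\mathbf P(|\tilde y_i-\mu_i|>3t)\le6e^{-t^2/2},\tag{6}$$
$$\mathbf E\sum_ix_i(\tilde y_i-\tilde y_{\pi(i)})\ge c\sum_i(\mu_i-\mu_{\pi(i)})^2.\tag{7}$$

### A.1 Proof of Proposition 1

Take $g^*=\mathrm{id}$ and $\sigma_i=1$. Form $\lfloor n/2\rfloor$ pairs with known, distant centers, and place any remaining point far away. Within a pair, put the features at $\pm a\omega/\sqrt2$ from the center, with $\omega$ uniform on $\{\pm1\}^d$. Swap the pair with probability $1/2$. All these choices are independent, and $\kappa=a\sqrt d$.

The sums within a pair are ancillary and independent of the differences. In one coordinate, the differences $(u,v)$ of the two samples, divided by $\sqrt2$, have density proportional to $e^{-(u^2+v^2)/2}\cosh(a(u\pm v))$. The sign records the swap. With $Z$ standard Gaussian, the Kullback–Leibler divergence for one pair is therefore
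$$\mathsf K=d\,\mathbf E\big[\log\cosh(2a^2+\sqrt2aZ)-\log\cosh(\sqrt2aZ)\big]\le2d\,(a^2\wedge a^4).$$
The bound holds because the first two derivatives of $\log\cosh$ are bounded by $1$ and the first is odd.

The Bretagnolle–Huber inequality states that $\operatorname{ov}(P,Q)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). So the Bayes probability of recovering all swaps is at most $(1-e^{-\mathsf K}/4)^{n/3}$. If this is at least $1-\delta$, then $ne^{-\mathsf K}/12\le1.1\delta$. Since $n/\delta\ge20$, it follows that $\mathsf K\ge L/8$. Hence $\kappa^2\ge L/16$ and $\kappa^4\ge dL/16$. ∎

### A.2 Proof of Theorem 1: upper bounds

Constants may depend on $\mathfrak h$, hence on $d$. In particular $R\le C\sqrt L$.

**Case (b).** By Lemma 4, every $M\in H$ is triangular in a fixed basis, with diagonal entries of the form $e^{s(1+\mathrm i\omega_\chi)}$, $s\in\mathbb R$. Applying Lemma 2(iii) to these entries gives $|\det(zM-I)|\ge c_n$ at the relevant roots of unity. By Cramer's rule and Lemma 2(ii), every $g\in G$ with linear part $M$ is $C_n(1+\|M\|)^{d-1}$-coercive.

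Let $\hat\pi$ minimize $\inf_{g\in G}\|X-g(Y_\pi)\|$, and put $\eta=\delta/(2d^2n!)$. For given $\pi,k,l$, the span of $\mathbf 1$, $X^k$ and $(Y_\pi^{l'})_{l'\ne l}$ has dimension at most $d+1<n$ and is independent of $Y^l_\pi$. Projecting on a unit normal shows that $Y_\pi^l$ lies within $\eta\sigma_{\min}$ of this span with probability at most $\eta$. So, with probability at least $1-\delta$, the event $\Omega$ holds and all these distances exceed $\eta\sigma_{\min}$.

On that event, suppose $\hat\pi=\pi\ne\mathrm{id}$. Since $\|X-Y\|\le2R\sigma_{\max}\sqrt n$, some $g\in G$ satisfies $\|X-g(Y_\pi)\|\le3R\sigma_{\max}\sqrt n$. Column $k$ of this residual has norm at least $|M_{kl}|\eta\sigma_{\min}$ for every $l$. Hence $\|M\|\le C_nR\sqrt\rho/\delta$. Coercivity now gives
$$(\sqrt2\kappa-2R)\sigma_{\min}\le\|Y_\pi-Y\|\le C_n(R\sqrt\rho/\delta)^{d-1}\cdot5R\sigma_{\max}\sqrt n .$$
This forces $\kappa\le C_n(\sqrt{\rho L}/\delta)^d$.

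**Case (c).** By Lemma 4, commutators in $\mathfrak h$ are nilpotent, so they vanish. Thus $\mathfrak h$ is abelian and $H=\exp\mathfrak h$. Decompose $\mathbb C^d=\bigoplus_\chi V_\chi$ into invariant subspaces such that each $B\in\mathfrak h$ has the single eigenvalue $\chi(B)$ on $V_\chi$. If $\operatorname{Re}\chi(B)=0$ for all $\chi$, then $B$ is nilpotent and hence zero. So $\max_\chi|\operatorname{Re}\chi(B)|$ is a norm on $\mathfrak h$.

*Step 1: localizing the transformation.* Commuting matrices have a common eigenvector. For each $\chi$ we can therefore choose a unit linear form $f_\chi$ on $\mathbb C^d$ with $f_\chi B=\chi(B)f_\chi$ for all $B\in\mathfrak h$. Define the permutation-invariant spread
$$s_\chi(y)=\max_{i,j}|f_\chi(y_i-y_j)|.$$
If $g$ has linear part $e^B$, then $s_\chi(g(y))=e^{\operatorname{Re}\chi(B)}s_\chi(y)$.

Let $\eta=\delta/(8d)$. If $i$ is the noisiest point and $j\ne i$, the real or the imaginary part of $f_\chi(X_i-X_j)$ has variance at least $\sigma_{\max}^2/2$. Hence $\mathbf P(s_\chi(X)\le\eta\sigma_{\max})\le2\eta$, and likewise for $Y$. On $\Omega$ we have $|s_\chi(X)-s_\chi(Y)|\le4R\sigma_{\max}$. Put $T=\log(1+4R/\eta)\le CL$ and
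$$S=\Big\{g\in G:\ \Big|\log\frac{s_\chi(g(X^\#))}{s_\chi(X)}\Big|\le T\ \text{ for all }\chi\Big\}.$$
With probability at least $1-\delta$, the event $\Omega$ holds and $\mathrm{id}\in S$. Every $g\in S$ then has linear part $e^B$ with $\max_\chi|\operatorname{Re}\chi(B)|\le2T$, so that $\|B\|\le CL$.

*Step 2: coercivity on $S$.* For $\chi\ne0$, fix $B_\chi\in\mathfrak h$ with $\operatorname{Re}\chi(B_\chi)=1$, and put $B_0=0$. Write
$$B=sB_\chi+N,\qquad s=\operatorname{Re}\chi(B).\tag{8}$$
Then $N\in\mathfrak h$, $\|N\|\le CL$ and $\chi(N)=0$. By the definition of $m$, we have $N^m=0$ on $V_\chi$. On this subspace, the operators $Q=ze^{sB_\chi}$ and $E=e^N-I$ commute, and
$$(ze^B-I)^{-1}=(Q-I)^{-1}\sum_{j=0}^{m-1}\big[-Q(Q-I)^{-1}\big]^jE^j .$$

Lemma 2(iii) gives $|z-1|\,\|(Q-I)^{-1}\|\le C$. Hence $\|Q(Q-I)^{-1}\|=\|I+(Q-I)^{-1}\|\le Cn$. On $V_\chi$, each $E^j$ is a fixed polynomial in $N$ of degree at most $m-1$, so $\|E^j\|\le CL^{m-1}$. By Lemma 2(ii), every $g\in S$ is $C(nL)^{m-1}$-coercive. Lemma 1 completes the proof. ∎

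### A.3 Proof of Theorem 1: lower bounds

All constructions have $\sigma_i=1$, so they apply to every $\rho$.

**Case (a).** Rescale $B$ so that $Bw=\mathrm iw$ for some $w\ne0$. Put $\phi=2\pi/n$, $h=e^{\phi B}$ and $\theta_j=K\operatorname{Re}(e^{\mathrm ij\phi}w)$. The vectors $\operatorname{Re}w$ and $\operatorname{Im}w$ are linearly independent, so the points are distinct and $\kappa\to\infty$ as $K\to\infty$. Moreover $h\theta_j=\theta_{j+1}$, with indices modulo $n$. Apply (4) with $\varepsilon=0$.

**An almost periodic orbit.** The other cases share one construction. Let $B\in\mathfrak h$, and let $v\in\mathbb R^d$ be a unit vector with $B^\ell v=0\ne B^{\ell-1}v$, where $\ell\ge2$. For $q\ge3$, put $\phi=2\pi/q$ and $z=e^{\mathrm i\phi}$, and expand $1/(e^x-z)=\sum_kb_kx^k$ at $x=0$. For $a\in\mathbb C$ and $t>0$, set $h=e^{tB}$ and
$$w=\sum_{k<\ell}b_kt^kB^kv,\qquad\theta_j=\operatorname{Re}(az^jw),\quad j\in[q].$$
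Then $(h-z)w=v$. With indices modulo $q$, this gives
$$\|h\theta_j-\theta_{j+1}\|=|\operatorname{Re}(az^j)|\le|a|.\tag{9}$$

**Cases (b) and (c).** Take $q=3$. Then
$$\frac1{e^x-z}=\frac1{2z}\Big(\mathrm i\cot\Big(\frac\pi3+\frac{\mathrm ix}2\Big)-1\Big).$$
We have $(-1)^k\cot^{(k)}=P_k(\cot)$, where $P_0(u)=u$ and $P_{k+1}=(1+u^2)P_k'$. Each $P_k$ is a nonzero polynomial with nonnegative coefficients, and $\cot(\pi/3)>0$. Therefore $b_{\ell-1}\ne0$.

Choose the argument of $a$ so that $ab_{\ell-1}$ is purely imaginary. The coefficients of $B^{\ell-1}v$ in the three points are then $0$ and $\pm\frac{\sqrt3}2|ab_{\ell-1}|t^{\ell-1}$. Place the other $n-3$ points at distant multiples of $B^{\ell-1}v$, which $h$ fixes. The vectors $B^kv$, $k<\ell$, are linearly independent. So, for the 3-cycle on the first three points,
$$\kappa\ge c|a|t^{\ell-1},\qquad\varepsilon^2\le3|a|^2 .$$

In case (b), take $B\ne0$ nilpotent, $\ell=2$ and $|a|=1$. For $t\ge1$ we have $\Lambda\le Ct^d$, so (5) gives $p\ge c_nt^{-2nd^2}$. This bound exceeds $\delta$ for $t=c_n'\delta^{-1/(2nd^2)}$, which proves the claim if this $t$ is at least $1$. Otherwise Proposition 1 gives the claim.

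In case (c), Proposition 1 covers $m=1$. For $m\ge2$, take $\ell=m$. Since $\Lambda\le e^{t\|B\|}$, (5) gives $p\ge\exp(-C_1(nt+|a|^2))$ for $t\ge1$, with some $C_1\ge1$. Choose
$$nt=|a|^2=\frac{\log(1/\delta)}{3C_1}.$$
If $t\ge1$, then $p>\delta$ and $L\le2\log(1/\delta)$, so $\kappa_G^*\ge cn^{1-m}L^{m-1/2}$. If $t<1$, then $L\le Cn$. In that case $n^{1-m}L^{m-1/2}\le C\sqrt L$, and Proposition 1 applies.

**Case (d).** By Proposition 1, we may assume that $m\ge4$ and $n$ is large. Take $q=n$, $\ell=m$ and $a=t=c_0/\sqrt n$. For small $c_0$, (4) and (9) give $p\ge\frac14e^{-1/2}>\frac1{10}$.

It remains to bound the separation. The function $1/(e^y-1)-1/y$ is analytic for $|y|<2\pi$. Applying Cauchy's estimates with $y=x-\mathrm i\phi$ gives
$$b_k=-z^{-1}(\mathrm i\phi)^{-k-1}+O(1).$$
So the arguments of $b_{m-2}$ and $b_{m-1}$ differ by a right angle, up to $o(1)$.

For $j\ne j'$, put $\zeta=z^j-z^{j'}$, so that $|\zeta|\ge4/n$. For at least one $k\in\{m-2,m-1\}$ we have $|\operatorname{Re}(\zeta b_k)|\ge\frac12|\zeta|\phi^{-k-1}$. The coefficient of $B^kv$ in $\theta_j-\theta_{j'}$ is $at^k\operatorname{Re}(\zeta b_k)$. Since $tn\ge1$, we obtain
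$$\kappa\ge c\,a\,(tn)^{m-2}\ge c\,n^{(m-3)/2}.\qquad∎$$

### A.4 Proof of Corollary 1

A nonzero nilpotent matrix forces $m\ge2$, so Theorem 1 shows that statements 1 and 2 are equivalent.

Under statement 2, (8) gives $B=\operatorname{Re}\chi(B)\,B_\chi$ on $V_\chi$, and by conjugation also on $V_{\bar\chi}$. For each conjugate pair with $\chi\ne0$, take as a block the real vectors of $V_\chi+V_{\bar\chi}$, with $A_j$ the restriction of $B_\chi$. On $V_0$, where $\mathfrak h$ vanishes, take $A_j=I$. This proves statement 3.

Under statement 3, each block $t_jA_j$ of a matrix of $\mathfrak h$ is zero or has no eigenvalue on the imaginary axis. This gives statement 2. ∎

### A.5 Proof of Theorem 2

**(i)** By scaling, let $\sigma_i=1$. Let $\widetilde Y$ be the quantile-normalized sample. Put $\Delta_{ij}=\theta_i-\theta_j$ and $e_{ij}=X_i-\widetilde Y_j-\Delta_{ij}$. The assignment costs are
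$$F_{ij}=\|X_i-\widetilde Y_j\|^2=\|\Delta_{ij}\|^2+2\langle\Delta_{ij},e_{ij}\rangle+\|e_{ij}\|^2 .$$
The $d$ coordinates of $e_{ij}$ are independent. By (6), their sub-Gaussian norms are bounded by an absolute constant. The Hoeffding and Bernstein inequalities (Vershynin, 2018, Chapter 2) and a union bound give, with probability at least $1-\delta$,
$$|F_{ij}-\mathbf EF_{ij}|\le C\big(\|\Delta_{ij}\|\sqrt L+\sqrt{dL}+L\big)\quad\text{for all }i,j .$$

For every $\pi$, we have $\sum_i(F_{i\pi(i)}-F_{ii})=2\sum_i\langle X_i,\widetilde Y_i-\widetilde Y_{\pi(i)}\rangle$. Bound its expectation by applying (7) to each column. Fixed points contribute nothing, so on the event above
$$\sum_i(F_{i\pi(i)}-F_{ii})\ge\sum_{i:\pi(i)\ne i}\big(2c\|\Delta_{i\pi(i)}\|^2-Cr\|\Delta_{i\pi(i)}\|-Cr^2\big).$$
Every term is positive once $\kappa/r$ exceeds an absolute constant.

**(ii)** Apply Lemma 1 with $S=\mathcal M$, using Lemma 2(i).

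**(iii)** Let $h\in G\setminus\mathcal M$ be a diffeomorphism. The pairs $(p_1,p_2)$ for which neither $p_1-p_2$ nor $h(p_1)-h(p_2)$ has a zero coordinate form a dense open set. Suppose the two sign vectors agreed on this whole set. By continuity, $x_k\ge y_k$ would then imply $h_k(x)\ge h_k(y)$. Each $h_k$ would be a nondecreasing function of $x_k$ alone, and bijectivity would give $h\in\mathcal M$.

So some such pair has different sign vectors $s$ and $s'$. Put $e=(s-s')/2\ne0$. Choose small closed cubes $Q_1,Q_2$ centered at $p_1,p_2$ whose projections on every axis are disjoint, and such that the same holds for $h(Q_1),h(Q_2)$.

For any $K>0$, some $f\in\mathcal M$ translates $Q_1$ by $Ke$ and $Q_2$ by $-Ke$, because these translations only widen the gaps between the projections. For the same reason, some $f'\in\mathcal M$ translates $h(Q_1)$ by $-Ke$ and $h(Q_2)$ by $Ke$. Put $\theta_1=Ke=-\theta_2$ and $h_K=f'\circ h\circ f^{-1}\in G$. Then
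$$h_K(\theta_i+x)=\theta_{3-i}+h(x)\qquad\text{for }x\in Q_i,\ i=1,2 .$$

The law of $h_K(Y_i)-\theta_{3-i}$ therefore dominates the image under $h$ of the standard Gaussian measure restricted to $Q_i$. That image is nonzero, absolutely continuous and independent of $K$. Lemma 3 gives a positive lower bound on the error that does not depend on $K$, while $\kappa\to\infty$. ∎

### A.6 Proof of Theorem 3

Fix one column and drop its index. Let $\ell_{ij}=\log|X_i-X_j|-\mathbf E\log|X_i-X_j|$. By (3) and Markov's inequality, $\log(|Z|/(1+|\mu|))$ has exponential tails, uniformly in $\mu$. So the $\ell_{ij}$ have sub-exponential norms bounded by an absolute constant, whatever $\theta$ and $\sigma$ are.

Let $U$ be the average of $\ell_{ij}$ over all pairs. As in Hoeffding (1963), $U$ is an average of means taken over $\lfloor n/2\rfloor$ disjoint pairs. The terms in each such mean are independent. Jensen's inequality therefore gives
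$$\mathbf Ee^{\lambda U}\le e^{C\lambda^2/n}\qquad\text{for }|\lambda|\le cn .$$
Define $U'$ in the same way from $Y$. The rescaled column equals $wY$ plus a constant, where $w=e^{U-U'}$, and $\mathbf P(w\notin[1/2,2])\le2e^{-cn}$.

Let $V_i$ be the average of $\ell_{ij}$ over $j\ne i$. It has bounded sub-exponential norm, and $U-2V_i/n$ is independent of $\xi_i$. By Hölder's inequality,
$$\big|\mathbf E[e^{\pm U}\xi_i]\big|=\big|\mathbf E[e^{\pm U}(1-e^{\mp2V_i/n})\xi_i]\big|\le C/n .$$
Since $X$ and $Y$ are independent, for all $i,j$,
$$|\mathbf Ew\xi_i|\vee|\mathbf Ew\xi_j'|\le C/n,\qquad|\mathbf Ew\xi_i\xi_j'|\le C/n^2.\tag{10}$$
Let $\bar w$ be $w$ clipped to $[1/2,2]$. Clipping changes these expectations by at most $Ce^{-cn}$, so (10) also holds for $\bar w$.

Now restore the column index and put $\langle u,v\rangle_w=\sum_k\bar w_ku_kv_k$. With probability at least $1-\delta/2$, no weight is clipped. The columns are independent and $n\ge d^{1/4}$. So (10) and the Hoeffding and Bernstein inequalities give, with probability at least $1-\delta/2$, for all $i,j$,
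$$|\langle\Delta_{ij},\xi_i\rangle_w|\vee|\langle\Delta_{ij},\xi_j'\rangle_w|\le C\|\Delta_{ij}\|\big(\sqrt L+\sqrt d/n\big)\le Cr\|\Delta_{ij}\|,$$
$$|\langle\xi_i,\xi_j'\rangle_w|\le C\big(\sqrt{dL}+L+d/n^2\big)\le Cr^2 .$$

When no weight is clipped, the LSS objective at $\pi$ minus its value at $\mathrm{id}$ is $2\sum_i\langle X_i,Y_i-Y_{\pi(i)}\rangle_w$. This equals the sum, over all $i$ with $j=\pi(i)\ne i$, of
$$\|\Delta_{ij}\|_w^2+2\langle\Delta_{ij},\sigma_i\xi_i-\sigma_j\xi_j'\rangle_w-2\sigma_i\sigma_j\langle\xi_i,\xi_j'\rangle_w+2\sigma_i^2\langle\xi_i,\xi_i'\rangle_w .$$
Each such term is at least $\|\Delta_{ij}\|^2(\frac12-Cr/\kappa-Cr^2/\kappa^2)$, which is positive when $\kappa/r$ is large. ∎

## B Proofs of the technical lemmas

### B.1 Proof of Lemma 1

Let $\pi\ne\mathrm{id}$, $J=\{i:\pi(i)\ne i\}$ and $s^2=\sum_{i\in J}\sigma_i^2$. Since $\pi(J)=J$, on $\Omega$ we have
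$$\|X-Y\|_J\le2Rs,\qquad\|Y_\pi-Y\|_J\ge(\sqrt2\kappa-2R)s .$$
Thus $\mathcal D_J(\mathrm{id})\le2Rs$. By (2) and the triangle inequality,
$$\mathcal D_J(\pi)\ge\Gamma^{-1}(\sqrt2\kappa-2R)s-2Rs>2Rs.\qquad∎$$

### B.2 Proof of Lemma 2

**(i)** The rearrangement inequality, applied in each coordinate, gives $\|g(y)-y\|_J\le\|g(y_\pi)-y\|_J$. The left side equals $\|g(y_\pi)-y_\pi\|_J$. The triangle inequality then gives (2) with $\Gamma=2$.

**(ii)** Expand in an orthonormal eigenbasis of $\pi$ acting on $\mathbb C^J$, with eigenvalues $z_f$. Let $v_f\in\mathbb C^d$ be the coefficients of $y$. The translation contributes only where $z_f=1$. Hence
$$\|g(y_\pi)-y\|_J^2\ge\sum_{z_f\ne1}\|(z_fM-I)v_f\|^2\ge\Gamma^{-2}\sum_f|z_f-1|^2\|v_f\|^2=\Gamma^{-2}\|y_\pi-y\|_J^2 .$$

**(iii)** The case $A=0$ is immediate. Otherwise, take a Jordan basis scaled so that the off-diagonal entries are small, and declare it orthonormal. In this equivalent norm, $\operatorname{Re}\langle Av,v\rangle\ge\frac12\|v\|^2$. So $\|e^{sA}v\|\ge e^{s/2}\|v\|$ for $s\ge0$, and the reverse inequality holds for $s\le0$. Therefore
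$$u:=\|ze^{sA}v-v\|\ge(1-e^{-|s|/2})\|v\|\ge\tfrac13(|s|\wedge1)\|v\| .$$
If $|s|\ge1$, then $|z-1|\|v\|\le6u$. If $|s|\le1$, then
$$|z-1|\|v\|\le u+\|e^{sA}v-v\|\le u+|s|e^{\|A\|}\|v\|\le(1+3e^{\|A\|})u.\qquad∎$$

### B.3 Proof of Lemma 3

Under both hypotheses, $X$ has the same law and is independent of $X^\#$. The two laws of $X^\#_\pi$ are the displayed products. The first claim is thus Le Cam's two-point bound.

For $h=e^{tB}$, the divergence between the two products is
$$\frac{\varepsilon^2}2+\frac n2\big(\operatorname{tr}hh^\top-d-\log\det hh^\top\big).$$
The bracket is a smooth nonnegative function of $t$ that vanishes at $0$, so it is at most $C_Bt^2$ for $|t|\le4$. The Bretagnolle–Huber inequality gives (4).

For (5), consider the ball of radius $1/\Lambda\le1$ around a point $\mu$. On this ball, the density of $\mathcal N(0,I)$ is at least $c_de^{-\|\mu\|^2}$, and that of $\mathcal N(\mu,hh^\top)$ is at least $c_d\Lambda^{-d}$. Their overlap is therefore at least $c_d\Lambda^{-2d}e^{-\|\mu\|^2}$. Take $\mu=h\theta_i-\theta_{\pi(i)}$ and multiply over $i$. ∎

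### B.4 Proof of Lemma 4

We use standard structure theory (Knapp, 2002). If $\mathfrak h$ is not solvable, Levi's theorem gives a nonzero semisimple subalgebra, with Cartan decomposition $\mathfrak k\oplus\mathfrak p$. Here $\mathfrak k\ne0$, since $[\mathfrak p,\mathfrak p]\subset\mathfrak k$ and the subalgebra is not abelian.

By Weyl's unitary trick, the compact real form $\mathfrak k\oplus\mathrm i\mathfrak p$ acts on $\mathbb C^d$ by matrices that are skew-Hermitian for some inner product. A nonzero element of $\mathfrak k$ then has a nonzero purely imaginary eigenvalue, which is excluded.

So $\mathfrak h$ is solvable, and Lie's theorem makes it upper triangular over $\mathbb C$. By hypothesis, the real linear form $\operatorname{Im}\chi$ vanishes on the kernel of $\operatorname{Re}\chi$. It is therefore a multiple of $\operatorname{Re}\chi$. ∎

### B.5 Proof of Lemma 5

**A counting bound.** For $J\subset[n]$, $u\in\mathbb R$ and $t>0$, we claim that
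$$\mathbf P\big(\#\{j\in J:y_j\le u\}>\#\{j\in J:x_j\le u+2t\}\big)\le2e^{-t^2/2}.\tag{11}$$
Let $\nu_1\le\dots\le\nu_{|J|}$ be the expected order statistics of $(x_j)_{j\in J}$, and put $k=\#\{l:\nu_l\le u+t\}$. Order statistics are $1$-Lipschitz functions. By Gaussian concentration, each of the events $\{x_{(k)}>u+2t\}$ and $\{y_{(k+1)}\le u\}$ has probability at most $e^{-t^2/2}$. Here order statistics are taken within $J$, and an event is omitted if its index is out of range. Outside these events, the first count in (11) is at most $k$ and the second is at least $k$.

**Proof of (6).** Apply (11) with $J=[n]$ and $u=\mu_i+t$. If $y_i\le u$ and the event in (11) does not occur, then $\tilde y_i\le u+2t$. So $\mathbf P(\tilde y_i>\mu_i+3t)\le3e^{-t^2/2}$. Reflection gives the lower tail.

**Proof of (7).** Relabel so that $\mu_1\le\dots\le\mu_n$, and put $\gamma_p=\mu_{p+1}-\mu_p$. For any $a,b\in\mathbb R^n$, summation by parts gives
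$$\sum_ia_i(b_i-b_{\pi(i)})=\sum_{p,q=1}^{n-1}N_{pq}(a_{p+1}-a_p)(b_{q+1}-b_q),$$
where
$$N_{pq}=n-(p\vee q)-\#\{i>p:\pi(i)>q\}\ge0 .$$
For $a=b=\mu$, the left side is $\frac12\sum_i(\mu_i-\mu_{\pi(i)})^2$. It therefore suffices to prove, for all $p,q$,
$$\mathbf E[UW]\ge c\,\gamma_p\gamma_q,\qquad U=x_{p+1}-x_p,\quad W=\tilde y_{q+1}-\tilde y_q .\tag{12}$$

Put $V=y_{q+1}-y_q$, which has the same sign as $W$. Exchanging $x_p$ and $x_{p+1}$ reverses $U$ and leaves $V$ and $W$ unchanged. Exchanging $y_q$ and $y_{q+1}$ reverses $V$ and $W$ and leaves $U$ unchanged. The joint density of $(x,y)$ is $e^{\gamma_pU/2+\gamma_qV/2}$ times a function invariant under both exchanges. Averaging over the exchanges gives
$$\mathbf E[UW]=\mathbf E\Big[|U|\tanh\frac{\gamma_p|U|}2\cdot|W|\tanh\frac{\gamma_q|V|}2\Big].\tag{13}$$
The integrand is nonnegative, so it is enough to bound it from below on an event of constant probability.

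Let $J=[n]\setminus\{q,q+1\}$. Let $\mathcal A$ be the event on which
$$x_q\le\mu_q-1,\quad y_q\le\mu_q-5,\quad x_{q+1}\ge\mu_{q+1}+1,\quad y_{q+1}\ge\mu_{q+1}+5,$$
and
$$\#\{j\in J:y_j\le\mu_q-5\}\le\#\{j\in J:x_j\le\mu_q-1\},$$
$$\#\{j\in J:y_j\ge\mu_{q+1}+5\}\le\#\{j\in J:x_j\ge\mu_{q+1}+1\}.$$
Let $\Phi$ be the standard normal distribution function. By independence, and by (11) with $t=2$ and its reflection,
$$\mathbf P(\mathcal A)\ge p_0:=(1-4e^{-2})\,\Phi(-1)^2\,\Phi(-5)^2>0 .$$

On $\mathcal A$, the rank of $y_q$ is at most $\#\{j\in[n]:x_j\le\mu_q-1\}$, so $\tilde y_q\le\mu_q-1$. Likewise $\tilde y_{q+1}\ge\mu_{q+1}+1$. Thus $W\ge\gamma_q+2$ and $V\ge2$. Since $\tanh u\ge u/(1+u)$ for $u\ge0$, we get $|W|\tanh(\gamma_q|V|/2)\ge\gamma_q$ on $\mathcal A$.

By (3), there is an absolute $\eta\in(0,1)$ such that $|U|\ge\eta(1+\gamma_p)$ with probability at least $1-p_0/2$. On that event,
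$$|U|\tanh(\gamma_p|U|/2)\ge\eta(1+\gamma_p)\tanh(\eta\gamma_p/2)\ge\eta^2\gamma_p/2 .$$
The two events hold together with probability at least $p_0/2$. Hence (13) gives (12) with $c=p_0\eta^2/4$. ∎
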